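\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Sp}{\mathbb{S}^{d-1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bX}{\bar{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\smin}{\sigma_{\min}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{Random Gates Memorize with One Parameter per Example}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network of $k$ Gated Linear Units (GaLU) with random, frozen gates has $kd$
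trainable parameters in dimension $d$. In experiments it fits $m$ random
examples as soon as $kd$ reaches $m$, whereas the known theorems require $kd$
to exceed $m$ by logarithmic factors. We show that the experimental threshold
is exactly right. For examples drawn uniformly from the sphere and
$Cd\log d\le m\le e^{cd}$, with high probability a GaLU network with
$\lceil m/d\rceil$ neurons fits every vector of real labels, and gradient
descent converges in polynomial time. With one neuron fewer this is
impossible. When $m$ is polynomial in $d$ and the width is at least
polylogarithmic, we also show that any fixed fraction of spare parameters
keeps the smallest eigenvalue of the kernel matrix bounded away from zero.
Finally, we deduce that gradient descent memorizes the sample with a suitably
initialized ReLU network of $2\lceil m/d\rceil$ neurons.
\end{abstract}

\section{Introduction}

How large must a network be before gradient descent can fit arbitrary labels?
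For one hidden layer and $m$ examples in $\R^d$, counting parameters suggests
$m/d$ neurons. Fiat, Malach and Shalev-Shwartz \cite{FMS} studied this question
in the GaLU model, where each neuron multiplies a trainable linear function by
a fixed random halfspace gate. This model is also the linearization of a ReLU
network in its hidden weights at initialization. For $d\le m\le cd^2$ random
points on the sphere, they proved that $O(\frac md\log m)$ neurons suffice.
Their experiments, however, place the threshold at $m/d$.

Later work extended this result but kept a logarithmic gap. Montanari and Zhong
\cite{MZ} treat sample sizes polynomial in $d$, and determine the smallest
eigenvalue of the kernel matrix when $kd\ge m\log^C(kd)$. They too observe a
sharp numerical transition at $kd=m$, and point out that their condition misses
it by a polylogarithmic factor. Such factors also appear for binary labels
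\cite{Dan} and for deep networks \cite{BAM}. Bubeck, Eldan, Lee and Mikulincer
\cite{BELM} fit well-dispersed data up to error $\epsilon$ with
$O(\frac md\log\frac1\epsilon)$ neurons. The logarithm in \cite{FMS,MZ} comes
from comparing the kernel matrix with its mean over the gates by a matrix
concentration inequality. Such a comparison is not suited to $kd=m$, where the
feature matrix is square and one expects it to be badly conditioned.

The count $kd=m$ is known to be correct in some neighboring models. If the gate
is a non-polynomial analytic function, the feature matrix generically has full
rank \cite{ZZ,MT}. This rests on the fact that a non-zero analytic function
vanishes on a null set. It has no counterpart for threshold gates, where the
matrix is singular with positive probability. Karhadkar, Murray, Tseran and
Mont\'ufar \cite{KMTM} prove full rank for most of the $2^{mk}$ binary gate
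patterns when $kd\ge m$ and $k$ is at least logarithmic. For $m\gg d$, though,
only a vanishing fraction of these patterns come from halfspaces. Benigni and
Paquette \cite{BP} find the limiting spectral distribution for pseudo-Lipschitz
gates when $m\asymp kd$ and $k\asymp d$, which does not control the smallest
eigenvalue. Lastly, if the hyperplanes may be fitted to the data, then
$4\lceil m/d\rceil$ ReLU neurons interpolate real labels \cite{BELM}.

In this work we close the gap for random threshold gates. We prove that the
feature matrix has rank exactly $\min\{m,kd\}$, with an inverse-polynomial
smallest singular value, whenever $k$ and $d$ are at least a constant multiple
of $\log(kd)$. We then show that slightly above the threshold the smallest
singular value is, up to a constant, at least that of a Gaussian matrix of the
same shape and scale. Both results give convergence rates for gradient descent.

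Our results concern random examples, the setting of the memorization bounds in
\cite{FMS,MZ}. The paper \cite{FMS} also gives a width bound for an arbitrary
fixed sample in terms of its kernel matrix, and we do not improve that bound.

\section{GaLU Networks}

Throughout, the examples $x_1,\dots,x_m$ are uniform on $\Sp$, the gates
$u_1,\dots,u_k$ are $N(0,I_d)$, and all of them are independent. They form the
rows of $X\in\R^{m\times d}$ and $U\in\R^{k\times d}$. We write
\[
n=kd,\qquad \nu=\min\{k,d\},\qquad
a(x)=\big(\one_{u_j^\top x\ge0}\big)_{j\le k},\qquad
\Phi(x)=a(x)\otimes x\in\R^n .
\]
Let $W\in\R^{k\times d}$ have rows $w_1,\dots,w_k$, and identify it with a
vector $w\in\R^n$. The GaLU network is
\[
\cN_W(x)=\sum_{j=1}^k\one_{u_j^\top x\ge0}\,w_j^\top x
=\Phi(x)^\top w=F_W(x)^\top x,
\qquad\text{where } F_W(x)=W^\top a(x).
\]
We call $F_W(x)$ the \emph{slope} of the network at $x$.

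The feature matrix $\bX\in\R^{m\times n}$ has rows $\Phi(x_i)$, and
$\smin(\bX)$ denotes its $\min\{m,n\}$-th largest singular value. For labels
$y\in\R^m$ the loss is $L_S(w)=\frac1m\norm{\bX w-y}^2$. We run gradient
descent on $\frac12L_S$ with the step size $\eta=m/(k\norm X^2)$ of \cite{FMS}:
\begin{equation}\label{eq:gd}
w^{(t+1)}=w^{(t)}-\frac{1}{k\norm X^2}\,\bX^\top(\bX w^{(t)}-y).
\end{equation}
Matrix norms without a subscript are operator norms. The letters $c,C$ denote
positive absolute constants, which may change between occurrences.

\section{Memorization Results for GaLU Networks}

We first treat networks that may have no spare parameters at all, and then show
what a small surplus adds. The proofs are in the appendix.

\subsection{Optimization at the Threshold}\label{sec:threshold}

The network fits every label vector if and only if $\rank\bX=m$, and the speed
of \eqref{eq:gd} is governed by $\smin(\bX)$. Our main estimate holds for every
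shape of $\bX$, including the square one.

\begin{lemma}\label{lem:main}
For all $m,k,d$ and all $\delta\in(0,1)$,
\[
\P\big[\smin(\bX)\le 2^{-18}\,\delta\,n^{-7}\big]\le\delta+Cn^2e^{-c\nu}.
\]
\end{lemma}

To prove it, we take a network that vanishes on $n-1$ examples and show that it
is unlikely to be small on a fresh one. This is false for some networks: a
single neuron vanishes on half of the sphere. So we first show that the weight
matrix of our network stays far from low rank even after a constant fraction of
its rows is deleted. We then need anti-concentration of the slope. The
difficulty is that for $k\gg d$ the bits of $a(x)$ are strongly dependent. We
show that the \emph{difference} $a(x)-a(x')$ between two nearby random points
nevertheless behaves like a sparse vector with independent entries, and that
this is enough.

\begin{theorem}\label{thm:main}
Let $\delta\in(0,\frac12)$, and assume that
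\[
kd\ge m\qquad\text{and}\qquad\min\{k,d\}\ge C\log(kd/\delta).
\]
With probability at least $1-\delta$ we have $\rank\bX=m$, and for all labels
$y$, all initial weights $w^{(0)}$ and all $\epsilon\in(0,1)$,
\[
L_S(w^{(t)})\le\epsilon L_S(w^{(0)})\qquad\text{whenever}\qquad
t\ge C\delta^{-2}(kd)^{16}\log(1/\epsilon).
\]
\end{theorem}

For $d\le m\le\delta e^{cd}$, the assumptions are met by
\[
k=\max\big\{\lceil m/d\rceil,\ \lceil C\log(m/\delta)\rceil\big\}.
\]
The bound in \cite{FMS} is of the order of the product of these two terms. For
fixed $\delta$ and $m\ge C_\delta\, d\log d$, the maximum is
$\lceil m/d\rceil$. This is the exact optimum, since $\rank\bX\le kd$.
Table~\ref{tbl} compares the bounds.

\begin{table}[ht]
\centering
\caption{Widths sufficient for fitting arbitrary real labels exactly.}
\label{tbl}
\begin{tabular}{llll}
\toprule
Result & Network & Neurons & Sample\\
\midrule
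Fiat et al.\ \cite{FMS} & GaLU & $C\frac md\log m$ & $d\le m\le cd^2$\\
Montanari--Zhong \cite{MZ} & GaLU & $\frac md\log^Cm$ & $m$ polynomial in $d$\\
Bubeck et al.\ \cite{BELM} & ReLU, constructed & $4\lceil m/d\rceil$ &
general position\\
\midrule
Theorem \ref{thm:main} & GaLU & $\lceil m/d\rceil$ &
$Cd\log d\le m\le e^{cd}$\\
Theorem \ref{thm:relu} & ReLU, trained & $2\lceil m/d\rceil$ &
$Cd\log d\le m\le e^{cd}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}\label{rem:log}
The logarithmic term in the maximum cannot be dropped. If $k\le\log_2m$ and
$k^2\le d$, then with probability at least $1/5$ some example closes all the
gates, so that $\bX$ has a zero row.
\end{remark}

Lemma~\ref{lem:main} also settles the under-parametrized case. For Gaussian
labels, \cite{FMS} observes a loss of $1-kd/m$, and proves an upper bound in
which $kd$ is divided by a logarithmic factor. The observed formula is exact.

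\begin{corollary}\label{cor:under}
Let $\delta\in(0,\frac12)$ and $\min\{k,d\}\ge C\log(kd/\delta)$. For every
$m$, with probability at least $1-\delta$ over $X$ and $U$,
\[
\rank\bX=\min\{m,kd\}\qquad\text{and}\qquad
\E_{y\sim N(0,I_m)}\min_wL_S(w)=\max\Big\{0,\,1-\frac{kd}m\Big\}.
\]
\end{corollary}

\subsection{Fast Convergence in the Over-Parametrized Case}\label{sec:fast}

The number of iterations in Theorem~\ref{thm:main} is a large polynomial. With
a logarithmic surplus of parameters, \cite{FMS,MZ} obtain
$\smin(\bX)^2\ge ck$, and hence $O(\norm X^2\log\frac1\epsilon)$ iterations.
For large networks, we get the same rate from a surplus of, say, one percent.

\begin{theorem}\label{thm:fast}
For every $\kappa\ge1$ there are $c_\kappa,C_\kappa>0$ with the following
property. Let $\gamma\in(0,1)$, and assume that
\[
m\le(1-\gamma)kd,\qquad k\le d^\kappa,\qquad
\min\{k,d\}\ge C_\kappa\gamma^{-6}\log^{13}(kd).
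\]
Then with probability at least $1-1/(kd)$,
\[
\smin(\bX)^2\ge c_\kappa\gamma^2k .
\]
On this event, $L_S(w^{(t)})\le\epsilon L_S(w^{(0)})$ for all $y$ and
$w^{(0)}$ whenever $t\ge\frac{\norm X^2}{c_\kappa\gamma^2}\log\frac1\epsilon$.
\end{theorem}

For comparison, take $m=(1-\gamma)n$ and an $m\times n$ matrix with independent
$N(0,1/d)$ entries. Its smallest squared singular value is about
$(\sqrt n-\sqrt m)^2/d$, which is also of order $\gamma^2k$.

The proof uses a general bound for wide matrices with independent isotropic
rows (Lemma~\ref{lem:edge}). It asks only that quadratic forms in a row
concentrate to within $c\gamma/\log^2n$, which we can verify despite the
discontinuity of the gates.

\section{Consequences for ReLU}\label{sec:relu}

On a finite sample, a GaLU neuron is a difference of two ReLU neurons with
nearly parallel weights. This is a standard device (see \cite{COB,BELM,MZ}),
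and it carries Theorem~\ref{thm:main} over to the network
\[
\cN^R(x)=\sum_{j=1}^k\big([x^\top v_j^+]_+-[x^\top v_j^-]_+\big).
\]
We initialize $v_j^+=v_j^-=\Gamma u_j$, and train all $2k$ vectors by gradient
descent on half the mean squared error, with step size $\eta/2$.

\begin{theorem}\label{thm:relu}
Under the assumptions of Theorem~\ref{thm:main}, let
$\Gamma\ge2^{19}\delta^{-2}n^{10}$. With probability at least $1-2\delta$, for
every $y\in[-1,1]^m$ and $\epsilon\in(0,1)$, the mean squared error of $\cN^R$
is at most $\epsilon$ after any $t\ge C\delta^{-2}n^{16}\log(1/\epsilon)$
iterations. The iterates converge to a network that fits $y$ exactly.
\end{theorem}

On random data this halves the width of the construction in \cite{BELM}, and
the network is found by gradient descent from a data-independent
initialization.

\section{Discussion}

For random examples, choosing the gates blindly costs nothing in memorization
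capacity: each trainable parameter stores one real label. Spare parameters are
needed only for speed, and a small fraction of them is enough.

Several questions remain. We have not tried to optimize the exponents, and we
expect the true polynomial in Theorem~\ref{thm:main} to be much smaller. A
logarithmic lower bound on $k$ is necessary, but we do not know whether one on
$d$ is. Finally, Theorem~\ref{thm:relu} uses a large paired initialization,
under which no activation changes during training. It does not address ReLU
networks at the usual scale of initialization.

\appendix

\section{Proofs of Section \ref{sec:threshold}}

We write $\hat u_j=u_j/\norm{u_j}$, and $\P_x$ for the probability over a fresh
uniform $x\in\Sp$ with the gates fixed. We use the following standard facts
(see, e.g., \cite{Ver}). For $d\ge3$, a unit vector $e$, a $1$-Lipschitz
function $f$ and $s>0$,
\begin{equation}\label{eq:sphere}
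\P_x[|e^\top x|\le s]\le s\sqrt d,\qquad
\P_x[|e^\top x|\ge s]\le2e^{-ds^2/2},\qquad
\P_x[|f-\E f|\ge s]\le2e^{-cds^2}.
\end{equation}

Lemma~\ref{lem:main} is trivial for bounded $\nu$, so we assume that $\nu$
exceeds a large absolute constant. Call $U$ \emph{separated} if
$|\hat u_j^\top\hat u_l|\le\frac12$ for all $j\ne l$. By \eqref{eq:sphere},
this fails with probability at most $k^2e^{-d/8}$.

The plan of excluding structured normal vectors and then bounding the distance
of a row from the other rows is that of Rudelson and Vershynin \cite{RV}. Our
notion of structure is a row-wise form of matrix rigidity \cite{Val}.

\subsection{Anti-Concentration for Arbitrary Weights}

\begin{lemma}\label{lem:slope}
For all $U$, $W$ and $\varepsilon>0$,
\[
\P_x\big[F_W(x)\ne0,\ |\cN_W(x)|\le\varepsilon\norm{F_W(x)}\big]
\le8k\sqrt d\,\varepsilon .
\]
\end{lemma}

\begin{proof}
Let $z$ be a uniform unit vector orthogonal to $x$, and let $\Pi$ be the
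projection onto the plane spanned by $x$ and $z$. Given $x$, the first bound in
\eqref{eq:sphere}, applied in $x^\perp$, shows that
$\norm{\Pi F_W(x)}\ge\norm{F_W(x)}/(2\sqrt d)$ with probability at least
$\frac12$. So we may add this condition to the event at the cost of a factor
$2$.

Given the plane, $x$ is uniform on its unit circle. Outside finitely many
points of the circle, $F_W$ takes at most $2k$ values. For each value $F\ne0$
with $\norm{\Pi F}\ge\norm F/(2\sqrt d)$, the inequality
$|F^\top x|\le\varepsilon\norm F$ forces the cosine of a uniform angle to be at
most $2\sqrt d\,\varepsilon$ in absolute value. This has probability at most
$2\sqrt d\,\varepsilon$. The total is at most
$2\cdot2k\cdot2\sqrt d\,\varepsilon$.
\end{proof}

\begin{lemma}\label{lem:weak}
Let $\tau_0=2^{-13}k^{-7/2}d^{-1/2}$. If $U$ is separated and $\norm W_F=1$,
then $\P_x[|\cN_W(x)|>\tau_0]\ge2^{-8}$.
\end{lemma}

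\begin{proof}
Order the neurons so that $\omega_j=\norm{w_j}$ is non-increasing, and let $s$
maximize $s^2\omega_s$. Then $\omega_s\ge\omega_1/k^2\ge k^{-5/2}$. The numbers
$p_l=\min\{1,\omega_l/\omega_s\}$ satisfy
$\sum_lp_l\le s+\sum_{l>s}s^2/l^2\le2s$.

Let $g,z$ be independent $N(0,I_d)$ vectors, and put $\theta=1/(16s)$ and
$x^\pm=g\pm\theta z$. Let $E_j$ be the event $a_j(x^+)\ne a_j(x^-)$. Up to a
null set, it is the event $|\hat u_j^\top g|<\theta|\hat u_j^\top z|$, so
$\P[E_j]=\frac2\pi\arctan\theta\ge\theta/2$. For $j\ne l$, the pair
$(\hat u_j^\top g,\hat u_l^\top g)$ has density at most $1/(\pi\sqrt3)$. Hence
\[
\P[E_j\cap E_l]\le\frac{4\theta^2}{\pi\sqrt3}\,
\E\big[|\hat u_j^\top z||\hat u_l^\top z|\big]\le\theta^2 .
\]
For $j\le s$ let $E_j'=E_j\cap\{\sum_{l\ne j}p_l\one_{E_l}<\frac12\}$. Markov's
inequality gives $\P[E_j']\ge\theta/2-4s\theta^2=\theta/4$. On $E_j'$, no other
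gate $l\le s$ changes, and the other gates that change have total weight
$\sum\omega_l<\omega_s/2$. So the events $E_j'$ are disjoint, and on each of
them $\norm{F_W(x^+)-F_W(x^-)}\ge\omega_s/2$. Their union has probability at
least $s\theta/4=2^{-6}$. Both $x^\pm$ have uniform directions, and therefore
\[
\P_x\big[\norm{F_W(x)}\ge k^{-5/2}/4\big]\ge2^{-7}.
\]
Now apply Lemma~\ref{lem:slope} with $\varepsilon=2^{-11}/(k\sqrt d)$.
\end{proof}

\subsection{Networks that Vanish on the Sample}

Fix an absolute constant $\alpha\in(0,\frac14)$ with
$(64e/(3\alpha))^{3\alpha}\le2^{1/2048}$, and put $\tau=\tau_0/(2k)$. We call
$W$ \emph{spread} if, for every subspace $T\subseteq\R^d$ of dimension at most
$\alpha\nu$, more than $\alpha k$ rows satisfy $\dist(w_j,T)\ge\tau$.

\begin{lemma}\label{lem:spread}
Fix a separated $U$. With probability at least $1-4\cdot2^{-n/1024}$ over
$x_1,\dots,x_{n-1}$, every $W$ with $\norm W_F=1$ and
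$\cN_W(x_1)=\dots=\cN_W(x_{n-1})=0$ is spread.
\end{lemma}

\begin{proof}
We use two classical results. The first is Warren's bound, in the form given in
\cite{GJ}: if $M\ge D$, then $M$ polynomials of degree at most $q$ in $D$ real
variables have at most $(8eqM/D)^D$ sign patterns. The second is the
double-sampling bound \cite{BEHW}: for a class of sets with growth function
$\mathcal G$ and $N\ge8/p$ i.i.d.\ points, the probability that some set of
measure at least $p$ contains none of the points is at most
$2\mathcal G(2N)2^{-pN/2}$. (Our class is semialgebraic, so the measurability
condition there holds.)

Let $\mathcal C$ be the cone of matrices $W_1+W_2$, where
$\rank W_1\le\alpha\nu$ and $W_2$ has at most $\alpha k$ non-zero rows.
Consider the sets $\{x:\cN_W(x)^2>\tau_0^2\}$ for $W\in\mathcal C$. Choose the
row support of $W_2$, in at most $2^k$ ways, and write $W_1$ as a product of
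two thin matrices. For each $x$, the quantity $\cN_W(x)^2-\tau_0^2$ is then a
polynomial of degree at most $4$ in
\[
D=\lfloor\alpha\nu\rfloor(k+d)+\lfloor\alpha k\rfloor d\le3\alpha n
\]
variables. With $N=n-1$ and $d\ge2048$ we get
$\mathcal G(2N)\le2^k(64e/(3\alpha))^{3\alpha n}\le2^{n/1024}$. By
Lemma~\ref{lem:weak}, the sets with $\norm W_F=1$ have measure at least
$2^{-8}$. Thus, with probability at least $1-4\cdot2^{-n/1024}$,
\begin{equation}\label{eq:cone}
\max_{i<n}|\cN_{W'}(x_i)|>\tau_0\norm{W'}_F
\qquad\text{for all non-zero }W'\in\mathcal C .
\end{equation}

Suppose that $W$ is as in the statement but is not spread, with witness $T$.
Replace every row at distance less than $\tau$ from $T$ by its projection onto
$T$. This gives $W'\in\mathcal C$ with $\norm{W-W'}_F\le\tau\sqrt k\le\frac12$.
Since $\norm{\Phi(x_i)}\le\sqrt k$, we have
$|\cN_{W'}(x_i)|\le\tau k=\tau_0/2\le\tau_0\norm{W'}_F$ for all $i<n$. This
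contradicts \eqref{eq:cone}.
\end{proof}

\subsection{Anti-Concentration for Spread Weights}

Fix an angle $\vartheta\in(0,\pi/2]$, and put $q=\vartheta/(2\pi)$ and
$\mu=qk$. Let $(e_1,e_2)$ be a uniformly random orthonormal pair in $\R^d$, and
define
\[
\Delta=a(e_1)-a(e_1\cos\vartheta+e_2\sin\vartheta)\in\{0,\pm1\}^k .
\]
Let $P_U$ be the law of $\Delta$ given $U$, and let $Q=\E_UP_U$. Under $Q$ the
coordinates are independent, and each takes the values $1$ and $-1$ with
probability $q$ apiece. Write $|b|$ for the number of non-zero entries of $b$.
We compare $P_U$ with $Q$ through the truncated second moment
\[
\chi(U)=\sum_{b\in\{0,\pm1\}^k,\ |b|\le8\mu}\frac{P_U(b)^2}{Q(b)} .
\]

\begin{lemma}\label{lem:chi}
Let $h=(d-3)/8$. If $24\mu\le h$, then $\E\chi(U)\le4\exp((24\mu)^2/h)$.
\end{lemma}

\begin{proof}
Take two independent orthonormal pairs, viewed as matrices
$E,E'\in\R^{d\times2}$. Let $\Delta,\Delta'$ be the vectors they produce from
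the same gates. For $\sigma\in\{0,\pm1\}$ put
$p_\sigma=\P[\Delta_1=\Delta_1'=\sigma\mid E,E']$. The gates are independent,
so
\[
\E_U P_U(b)^2=\E_{E,E'}\prod_{j=1}^kp_{b_j}.
\]

Let $\rho\ge\rho'$ be the singular values of $E^\top E'$, and let
$\Lambda=(1+\rho)/(1-\rho)$. The Gaussian vector
$(E^\top u_1,E'^\top u_1)\in\R^4$ has covariance eigenvalues $1\pm\rho$ and
$1\pm\rho'$. Its density at $z$ is thus at most
\[
(2\pi)^{-2}(1-\rho^2)^{-1}\exp\big(-\norm z^2/(2+2\rho)\big),
\]
which is $\Lambda$ times the density of $N(0,(1+\rho)I_4)$. The values
$\Delta_1$ and $\Delta_1'$ depend only on the directions of the two halves of
this vector. So any event involving them has at most $\Lambda$ times the
probability it would have if they were independent. This gives
\[
p_{\pm1}\le\Lambda q^2,\qquad
p_0=1-4q+\P[\Delta_1\ne0,\Delta_1'\ne0\mid E,E']
\le1-4q+\min\{4\Lambda q^2,2q\}.
\]
Using $q\le\frac14$ and $\min\{\Lambda-1,1\}\le2\log\Lambda$, we obtain
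\[
p_0\le(1-2q)^2+2q\min\{\Lambda-1,1\}
\le(1-2q)^2(1+16q\log\Lambda)\le(1-2q)^2\Lambda^{16q}.
\]
Hence $\prod_jp_{b_j}\le Q(b)^2\Lambda^{|b|+16\mu}$, and summing over $b$ gives
$\E\chi\le\E\Lambda^{24\mu}$.

It remains to bound this moment. The Gram determinant of the four columns of
$E$ and $E'$ is $(1-\rho^2)(1-\rho'^2)\le1-\rho^2$. By Gram--Schmidt, it is a
product of independent $\mathrm{Beta}(\frac{d-2}2,1)$ and
$\mathrm{Beta}(\frac{d-3}2,1)$ variables. A $\mathrm{Beta}(r,1)$ variable with
$r\ge4h$ has moment $r/(r-2h)\le2$ of order $-2h$. Therefore
$\E(1-\rho^2)^{-2h}\le4$. Finally, for $t=24\mu\le h$,
\[
\Lambda^t=(1+\rho)^{2t}(1-\rho^2)^{-t}
\le e^{t^2/h+h\rho^2}(1-\rho^2)^{-h}\le e^{t^2/h}(1-\rho^2)^{-2h}.\qedhere
\]
\end{proof}

Under the product law we can use a version of Odlyzko's argument \cite{Odl}.

\begin{lemma}\label{lem:product}
If $W$ is spread and $\mu\le\alpha\nu$, then
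$Q[\norm{W^\top\Delta}<\tau]\le2e^{-\alpha\mu/2}$.
\end{lemma}

\begin{proof}
Generate $\Delta$ by drawing $|\Delta|\sim\mathrm{Bin}(k,2q)$, then drawing the
support $j_1,j_2,\dots$ uniformly without replacement, and then drawing
independent uniform signs. By Chernoff's bound,
$Q[|\Delta|<\mu]\le e^{-\mu/4}$. Condition on a value
$|\Delta|\ge\lceil\mu\rceil$.

Call $i\le\lceil\mu\rceil$ \emph{new} if $w_{j_i}$ is at distance at least
$\tau$ from the span of $w_{j_1},\dots,w_{j_{i-1}}$. This span has dimension at
most $\mu\le\alpha\nu$. So more than $\alpha k$ rows are that far from it, and
none of them has been drawn yet. Each $i$ is therefore new with conditional
probability at least $\alpha$, and the number $Z$ of new indices satisfies
$\E2^{-Z}\le(1-\alpha/2)^\mu\le e^{-\alpha\mu/2}$.

Now fix everything except the signs at the new indices. Two different choices
of these signs give values of $W^\top\Delta$ at distance at least $2\tau$, as
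one sees from the last index at which they differ. So at most one of the $2^Z$
choices gives $\norm{W^\top\Delta}<\tau$. The total probability is at most
$e^{-\mu/4}+e^{-\alpha\mu/2}$.
\end{proof}

\begin{lemma}\label{lem:strong}
Let $\psi(U)=\sup_{W\text{ spread}}\P_x[\norm{F_W(x)}<\tau/2]$. Then
$\E\psi(U)\le Ce^{-c\nu}$.
\end{lemma}

\begin{proof}
The suprema over $W$ below range over finitely many subsets of $\{0,\pm1\}^k$,
so they are measurable. Let $\theta=c_1\nu/k$, where $c_1\le\frac1{10}$ is a
small absolute constant. For $\vartheta\in[\theta/2,2\theta]$ we have
$c_1\nu/(4\pi)\le\mu\le c_1\nu/\pi$. We choose $c_1$ so that this implies
$\mu\le\alpha\nu$, $24\mu\le h$ and $(24\mu)^2/h\le\alpha\mu/4$.

By Cauchy--Schwarz and Lemma~\ref{lem:product}, for every $U$ and every spread
$W$,
\[
P_U[\norm{W^\top\Delta}<\tau]
\le P_U[|\Delta|>8\mu]+\big(2e^{-\alpha\mu/2}\chi(U)\big)^{1/2}.
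\]
The right side does not depend on $W$. Its first term has mean
$Q[|\Delta|>8\mu]\le e^{-4\mu}$, by Chernoff's bound. So Lemma~\ref{lem:chi}
gives
\begin{equation}\label{eq:angle}
\E_U\sup_{W\text{ spread}}P_U[\norm{W^\top\Delta}<\tau]
\le4e^{-\alpha\mu/8}\le4e^{-c\nu}
\qquad\text{for all }\vartheta\in[\theta/2,2\theta].
\end{equation}

To pass from differences to single points, take independent $N(0,I_d)$ vectors
$z_0,z,z'$, and put
\[
g=\sqrt{\cos\theta}\,z_0+\sqrt{1-\cos\theta}\,z,\qquad
g'=\sqrt{\cos\theta}\,z_0+\sqrt{1-\cos\theta}\,z'.
\]
These are standard Gaussian vectors, and they are i.i.d.\ given $z_0$. By
Jensen's inequality, for fixed $U$ and $W$,
\begin{align*}
\P_x[\norm{F_W(x)}<\tau/2]^2
&\le\P\big[\norm{F_W(g)}<\tau/2,\ \norm{F_W(g')}<\tau/2\big]\\
&\le\P\big[\norm{W^\top(a(g)-a(g'))}<\tau\big].
\end{align*}
The law of $(g,g')$ is rotation invariant. So, given the angle $\vartheta$
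between $g$ and $g'$, the vector $a(g)-a(g')$ has the law $P_U$ for that angle.

We may write $g'=g\cos\theta+\xi\sin\theta$, with $\xi$ standard Gaussian and
independent of $g$. Split $\xi$ into its coordinate $\xi_\parallel$ along $g$
and its orthogonal part $\xi_\perp$. With probability $1-Ce^{-cd}$, both
$\norm g$ and $\norm{\xi_\perp}$ lie in $[0.9\sqrt d,1.1\sqrt d]$, and
$|\xi_\parallel|\le0.1\sqrt d$. In that case the identity
$\tan\vartheta=\norm{\xi_\perp}\sin\theta/
(\norm g\cos\theta+\xi_\parallel\sin\theta)$ gives
$\vartheta\in[\theta/2,2\theta]$. Averaging \eqref{eq:angle} over $\vartheta$
yields $\E\psi(U)^2\le4e^{-c\nu}+Ce^{-cd}$, and the lemma follows.
\end{proof}

\subsection{Proofs of the Main Statements}

\begin{proof}[Proof of Lemma \ref{lem:main}]
Deleting rows from a square matrix, or adding rows to it, does not decrease
$\smin$. So we may assume $m=n$. Let $D_i$ be the distance from row $i$ of
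$\bX$ to the span of the other rows. A unit vector $v$ has a coordinate with
$|v_i|\ge n^{-1/2}$, and $\norm{\bX^\top v}\ge|v_i|D_i$. Hence
$\smin(\bX)\ge n^{-1/2}\min_iD_i$.

Fix $i$, and choose a unit vector $W$ orthogonal to the other rows, as a
measurable function of those rows. Then $x_i$ is independent of $(U,W)$, and
$D_i\ge|\cN_W(x_i)|$. Put $\varepsilon=\delta/(8nk\sqrt d)$. If
$D_i\le\varepsilon\tau/2$, then $W$ is not spread, or $W$ is spread and
$\norm{F_W(x_i)}<\tau/2$, or the event of Lemma~\ref{lem:slope} occurs at
$x_i$. By Lemmas \ref{lem:spread}, \ref{lem:strong} and \ref{lem:slope},
\[
\P[U\text{ is separated},\ D_i\le\varepsilon\tau/2]
\le4\cdot2^{-n/1024}+Ce^{-c\nu}+\delta/n .
\]
Sum over $i$, and add the probability that $U$ is not separated. Outside an
event of probability $\delta+Cn^2e^{-c\nu}$, we get
\[
\smin(\bX)>\frac{\varepsilon\tau}{2\sqrt n}
=2^{-18}\delta\,n^{-3/2}k^{-11/2}d^{-1}\ge2^{-18}\delta\,n^{-7}.\qedhere
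\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} and Corollary \ref{cor:under}]
Apply Lemma~\ref{lem:main} with $\delta/2$. If $\nu\ge C\log(n/\delta)$, then
with probability at least $1-\delta$,
\begin{equation}\label{eq:smin}
\smin(\bX)>2^{-19}\delta n^{-7},
\end{equation}
and in particular $\rank\bX=\min\{m,n\}$. The corollary follows, because
$m\min_wL_S(w)$ is the squared norm of the projection of $y$ onto a subspace of
dimension $m-\rank\bX$.

For the theorem, let $H=\bX\bX^\top$. Each of the $k$ column blocks of $\bX$ is
$X$ with some rows set to zero, so $\norm H\le k\norm X^2$. A step of
\eqref{eq:gd} multiplies the residual $\bX w-y$ by $I-H/(k\norm X^2)$. Since
$m\le n$, this gives
\begin{equation}\label{eq:rate}
L_S(w^{(t)})\le\exp\Big(-\frac{2t\,\smin(\bX)^2}{k\norm X^2}\Big)L_S(w^{(0)}).
\end{equation}
Now use \eqref{eq:smin} and $k\norm X^2\le km\le n^2$.
\end{proof}

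\begin{proof}[Proof of Remark \ref{rem:log}]
Let $Z$ count the zero rows, so $\E Z=m2^{-k}\ge1$. Given $\rho=x_1^\top x_2$,
a gate is closed on both points with probability
$\frac14+\frac{\arcsin\rho}{2\pi}\le\frac14e^{|\rho|}$. Also
$\E e^{k|\rho|}\le2e^{k^2/(2d)}\le2\sqrt e$. Hence
$\E Z^2\le(1+2\sqrt e)(\E Z)^2$, and $\P[Z>0]\ge(\E Z)^2/\E Z^2>1/5$.
\end{proof}

\section{Proof of Theorem \ref{thm:fast}}

\subsection{Wide Matrices with Independent Rows}

\begin{lemma}\label{lem:edge}
There are absolute constants $c_0,n_0>0$ such that the following holds. Let
$n\ge n_0$, $\gamma\ge16/n$, $1\le m\le(1-\gamma)n$ and
$\beta=c_0\gamma/\log^2n$. Let $\phi_1,\dots,\phi_m$ be independent copies of a
random vector $\phi\in\R^n$ with $\E\phi\phi^\top=I/n$. Assume that
\[
\P\big[|\phi^\top B\phi-\tfrac1n\tr B|>\beta\big]\le p
\qquad\text{for every fixed }0\preceq B\preceq I.
\]
Then with probability at least $1-2n^2p-n^{-2}$, the Gram matrix of
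$\phi_1,\dots,\phi_m$ has smallest eigenvalue at least $c\gamma^2$.
\end{lemma}

We add the rows one at a time and follow a potential, as in the barrier method
of \cite{BSS,SS} and its randomized versions \cite{SV,CT}. We use two piecewise
linear potentials of the inverse Gram matrix. The first controls the bulk of
the spectrum, and the second excludes individual outliers. Both are handled by
the following inequality.

\begin{lemma}\label{lem:hinge}
Let $R=\diag(r_i)$, let $z$ be a vector, and let $s\in\R$. Suppose that a set
of indices $O\subseteq\{i:r_i<s\}$ satisfies
$\sum_{i\in O}z_i^2/(s-r_i)\le\frac1{10}$. Then
\[
\tr[R+zz^\top-sI]_+\le\tr[R-sI]_++\tfrac{10}9\sum_{i\notin O}z_i^2 .
\]
\end{lemma}

\begin{proof}
Since $(\lambda+\lambda')^2\le10\lambda^2+\frac{10}9\lambda'^2$ for all reals
$\lambda,\lambda'$, we have
\[
R+zz^\top\preceq\big(R_O+10z_Oz_O^\top\big)\oplus
\big(R_{O^c}+\tfrac{10}9z_{O^c}z_{O^c}^\top\big).
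\]
The first block is at most $sI$, by Cauchy--Schwarz. In the second block, the
rank-one term decreases no eigenvalue, and it increases their sum by
$\frac{10}9\norm{z_{O^c}}^2$. The claim follows because $r\mapsto[r-s]_+$ is
non-decreasing and $1$-Lipschitz.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:edge}]
\emph{The potentials.} Let $\zeta=6/5$ and $K=\lceil30\log n\rceil$, and let
$J$ be the least integer with $\zeta^{J/2}\ge K$. For large $n$ we have
$3\le J\le K$. Define
\[
h_\ell=\tfrac1{200}\zeta^{-\min\{\ell,J\}/2},\qquad
s_\ell=1+\sum_{j=1}^\ell h_j,\qquad
f_L(r)=\sum_{\ell=1}^L\zeta^\ell[r-s_\ell]_+\quad(L\in\{J,K\}).
\]
Then $s_0=1$, $s_{K+1}\le9/8$, $h_\ell\ge c/\log n$ and
$\zeta^J\le C\log^2n$. There is an absolute constant $C_0$ such that
\begin{equation}\label{eq:far}
\frac r{s_\ell-r}\le C_0\big(r+f_J(r)\big)
\qquad\text{for }1\le\ell\le K,\ 0\le r\le s_{\ell-1}.
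\end{equation}
Indeed, if $r\le s_2$ then $s_\ell-r\ge h_3$. Otherwise $s_{j-1}<r\le s_j$ for
some $3\le j<\ell$. With $i=\min\{j-2,J\}$, the left side is then at most
$2/h_{j+1}\le400\zeta^{(i+3)/2}$, while
$f_J(r)\ge\zeta^ih_{i+1}\ge\zeta^{(i-1)/2}/200$.

Let $b=1/(20(1+6C_0))$, and choose $c_0$ small in terms of $b$. Let $G_t$ be
the Gram matrix of $\phi_1,\dots,\phi_t$. When it is invertible, put
\[
b_t=b(1-t/n)^2,\qquad R_t=b_tG_t^{-1},\qquad\Psi_L(t)=\tr f_L(R_t).
\]
For $t=0$, all traces and norms are zero. It suffices to show that, with the
stated probability, $G_m$ is invertible and $\norm{R_m}\le s_{K+1}$, since then
$G_m\succeq\frac89b\gamma^2I$.

\emph{Adding a row.} Let $t<m$ and $N=n-t$, so $N\ge\gamma n\ge16$. Suppose
that $G_t$ is invertible. Let $r_1,\dots,r_t$ be the eigenvalues of
$b_{t+1}G_t^{-1}=(1-1/N)^2R_t$. Let $v_1,\dots,v_t\in\R^n$ be the corresponding
right singular vectors of the matrix with rows $\phi_1,\dots,\phi_t$. Let $D$
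be the squared distance of $\phi_{t+1}$ from their span. If $D>0$, block
inversion shows that $R_{t+1}$ is orthogonally similar to
\begin{equation}\label{eq:update}
\diag(0,r_1,\dots,r_t)+zz^\top,\qquad
z_0^2=\frac{b_{t+1}}D,\quad z_i^2=\frac{r_i(v_i^\top\phi_{t+1})^2}D .
\end{equation}
With $i$ ranging over $1,\dots,t$, define
\begin{gather*}
\Psi_L'=\sum_if_L(r_i),\qquad
M_L=\sum_{\ell=1}^L\zeta^\ell\sum_{r_i>s_\ell}r_i,\\
A_\ell=\sum_{r_i\le s_{\ell-1}}\frac{r_i}{s_\ell-r_i}v_iv_i^\top,\qquad
B_L=\sum_{\ell=1}^L\zeta^\ell\sum_{r_i>s_{\ell-1}}r_iv_iv_i^\top .
\end{gather*}
These depend only on $\phi_1,\dots,\phi_t$. The eigenvalues of $R_t$ are at
least $(1+2/N)r_i$. Together with a shift of the index $\ell$ in $B_L$, this
gives
\begin{equation}\label{eq:shrink}
\Psi_L'\le\Psi_L(t)-\frac{2M_L}N,\qquad\tr B_L\le\zeta(\tr R_t+M_L).
\end{equation}
Also $\norm{A_\ell}\le C\log n$, and $\norm{B_J}\le C\log^2n$ if
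$\norm{R_t}\le s_{K+1}$.

Call step $t+1$ \emph{typical} if both of the following hold.
\begin{enumerate}
\item[(a)] Each of $\phi_1,\dots,\phi_{t+1}$ has squared distance at least
$0.9N/n$ from the span of the other $t$.
\item[(b)] If $G_t$ is invertible, then
$\phi_{t+1}^\top B\phi_{t+1}\le\frac1n\tr B+\beta\norm B$ for all
$B\in\{A_1,\dots,A_K,B_J\}$.
\end{enumerate}
Each requirement concerns a quadratic form in one vector whose matrix depends
only on the other vectors. In (a) the matrix is a projection of rank at least
$N$, and $\beta\le0.1N/n$. So all steps are typical with probability at least
$1-n(n+K+1)p\ge1-2n^2p$.

Let $\cA_t$ be the event that steps $1,\dots,t$ are typical and that
$\norm{R_{t'}}\le s_{K+1}$ for all $t'<t$. It depends only on
$\phi_1,\dots,\phi_t$, and $\cA_{t+1}\subseteq\cA_t$. The diagonal entries of
an inverse Gram matrix are the reciprocals of the squared distances in (a).
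Thus on $\cA_t$ the matrix $G_t$ is invertible and
\begin{equation}\label{eq:trace}
\tr R_t\le2b(n-t).
\end{equation}

\emph{The bulk.} We show by induction that $\Psi_J(t)\le4b(n-t)$ on $\cA_t$.
Assume this for $t$, and work on $\cA_{t+1}$. By \eqref{eq:far} and
\eqref{eq:trace}, $\tr A_\ell\le6C_0bN$. So for $1\le\ell\le K$,
\[
\frac{z_0^2}{s_\ell}+\sum_{r_i\le s_{\ell-1}}\frac{z_i^2}{s_\ell-r_i}
\le\frac n{0.9N}\Big((1+6C_0)\frac{bN}n+C\beta\log n\Big)\le\frac1{10}.
\]
Apply Lemma~\ref{lem:hinge} to \eqref{eq:update} with $s=s_\ell$ and
$O=\{0\}\cup\{i:r_i\le s_{\ell-1}\}$. Multiply by $\zeta^\ell$ and sum over
$\ell$. Since $\frac{10}{9D}\le\frac{5n}{4N}$, we get
\begin{equation}\label{eq:step}
\Psi_L(t+1)\le\Psi_L'+\frac{5n}{4N}\,\phi_{t+1}^\top B_L\phi_{t+1}
\qquad(L\in\{J,K\}).
\end{equation}
Moreover, \eqref{eq:shrink} and \eqref{eq:trace} show that on all of $\cA_t$,
\begin{equation}\label{eq:mean}
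\frac5{4N}\tr B_L\le3b+\frac{3M_L}{2N}.
\end{equation}
Take $L=J$. For small $c_0$ we have $\frac{5n}{4N}\beta\norm{B_J}\le b$, so (b)
gives
\[
\Psi_J(t+1)\le\Psi_J'+\frac{3M_J}{2N}+4b .
\]
If $M_J\ge16bN$, then by \eqref{eq:shrink} the right side is at most
$\Psi_J(t)-4b\le4b(N-1)$. Otherwise we use $\Psi_J'\le M_J/8$, which holds
because $r_i\le9/8$ and $s_\ell\ge1$. The right side is then at most
$2bN+28b\le4b(N-1)$. This completes the induction. In particular,
\eqref{eq:step} holds on $\cA_{t+1}$ for every $t<m$.

\emph{The outliers.} Take $L=K$. The right side of \eqref{eq:step} is defined
and non-negative on all of $\cA_t$. By $\E\phi\phi^\top=I/n$, \eqref{eq:shrink}
and \eqref{eq:mean}, its conditional mean given $\phi_1,\dots,\phi_t$ is at
most $\Psi_K(t)+3b$ there. Therefore
\[
\E[\Psi_K(t+1)\one_{\cA_{t+1}}]\le\E[\Psi_K(t)\one_{\cA_t}]+3b,
\]
and $\E[\Psi_K(t)\one_{\cA_t}]\le n$ for all $t\le m$. If
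$\norm{R_t}>s_{K+1}$, then $\Psi_K(t)\ge\zeta^Kh_{K+1}\ge n^4$ for large $n$.
By Markov's inequality, with probability at least $1-n^{-2}$ there is no
$t\le m$ for which $\cA_t$ holds and $\norm{R_t}>s_{K+1}$. If in addition all
steps are typical, then induction on $t$ shows that $\cA_m$ holds and that
$\norm{R_m}\le s_{K+1}$.
\end{proof}

\subsection{Application to GaLU Features}

From now on the assumptions of Theorem~\ref{thm:fast} are in force, with
$C_\kappa$ large. Call $U$ \emph{regular} if
\[
|\hat u_j^\top\hat u_l|\le d^{-1/4}\ \ (j\ne l),\qquad
\min_j\norm{u_j}\ge\tfrac12\sqrt d,\qquad
\norm U\le3\sqrt{\max\{k,d\}}=3\sqrt{kd/\nu}.
\]
By \eqref{eq:sphere} and the standard Gaussian norm bounds, this fails with
probability at most $k^2e^{-\sqrt d/2}+ke^{-cd}+e^{-d/2}\le n^{-2}$.

\begin{lemma}\label{lem:cov}
There is $\lambda_\kappa>0$, depending only on $\kappa$, such that for regular
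$U$ the matrix $\Sigma=\E_x\Phi(x)\Phi(x)^\top$ satisfies
$\Sigma\succeq(\lambda_\kappa/d)I$.
\end{lemma}

\begin{proof}
By homogeneity, $d\,w^\top\Sigma w=\E\,\cN_W(g)^2$ for $g\sim N(0,I_d)$. We
keep a single Hermite component of $\cN_W$. Let $\ell$ be the least even
integer with $\ell\ge4\kappa+6$, and let $H_\ell$ be the Hermite polynomial of
degree $\ell$, normalized in $L^2$. The $\ell$-th Gaussian chaos is isometric
to the space of symmetric $\ell$-tensors, with $H_\ell(e^\top g)$ corresponding
to $e^{\otimes\ell}$ for unit $e$. The component of $[v^\top g]_+$ in this
chaos is $\varrho_\ell\norm v^{1-\ell}v^{\otimes\ell}$, where
\[
|\varrho_\ell|=\big|\E\,[g_1]_+H_\ell(g_1)\big|
=\frac{(\ell-3)!!}{\sqrt{2\pi\,\ell!}}\ne0 .
\]
The $j$-th GaLU neuron is the $L^2$ derivative of $[v^\top g]_+$ at
$v=\hat u_j$ in the direction $w_j$. So its component is $\varrho_\ell T_j$,
where
\[
T_j=\mathrm{Sym}\big(\hat u_j^{\otimes(\ell-1)}\otimes z_j\big),\qquad
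z_j=\ell w_j-(\ell-1)(\hat u_j^\top w_j)\hat u_j,\qquad
\norm{z_j}\ge\norm{w_j}.
\]
Writing $\rho=\hat u_j^\top\hat u_l$, we have
\[
\langle T_j,T_l\rangle=\tfrac1\ell\rho^{\ell-1}z_j^\top z_l
+\tfrac{\ell-1}\ell\rho^{\ell-2}(z_j^\top\hat u_l)(\hat u_j^\top z_l).
\]
Thus $\norm{T_j}^2\ge\norm{z_j}^2/\ell$, and
$|\langle T_j,T_l\rangle|\le d^{-\kappa-1}\norm{z_j}\norm{z_l}$ for $j\ne l$.
Since $k\le d^\kappa$ and $d\ge2\ell$,
\[
\E\,\cN_W(g)^2\ge\varrho_\ell^2\Big\lVert\sum_jT_j\Big\rVert^2
\ge\varrho_\ell^2\Big(\frac1\ell-\frac1d\Big)\sum_j\norm{z_j}^2
\ge\frac{\varrho_\ell^2}{2\ell}\norm w^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:quad}
Let $U$ be regular, let $0\preceq B\preceq I$, and put
$Y(x)=\frac1k\Phi(x)^\top B\Phi(x)$. For every $\beta\in(0,1)$,
\[
\P_x[|Y-\E_xY|>\beta]\le4\exp(-c\beta^6\nu).
\]
\end{lemma}

\begin{proof}
Let $\varepsilon=\beta^2/128$. Define $\tilde\Phi$ and $\tilde Y$ by replacing
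the gate $\one_{s\ge0}$ with $\min\{1,[s/\varepsilon]_+\}$. The two gates
differ by at most $\omega(s)=[1-|s|/\varepsilon]_+$. Put
$Z(x)=k^{-1/2}\norm{\omega(Ux)}$, with $\omega$ applied coordinatewise. Both
$\Phi$ and $\tilde\Phi$ have norm at most $\sqrt k$, so $|Y-\tilde Y|\le2Z$.

By \eqref{eq:sphere} and regularity,
$\P_x[|u_j^\top x|\le\varepsilon]\le2\varepsilon$. Hence
$\E Z\le\sqrt{2\varepsilon}=\beta/8$, and
\[
|Y-\E Y|\le|\tilde Y-\E\tilde Y|+2|Z-\E Z|+\beta/2 .
\]
The functions $Z$ and $\tilde Y$ are Lipschitz on $\Sp$, with constant at most
$2+2\norm U/(\varepsilon\sqrt k)\le8\varepsilon^{-1}\sqrt{d/\nu}$. The last
bound in \eqref{eq:sphere}, applied to each of them, gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fast}]
Fix a regular $U$, and put $\phi_i=(n\Sigma)^{-1/2}\Phi(x_i)$. These vectors
are i.i.d., with $\E\phi_i\phi_i^\top=I/n$. By Lemma~\ref{lem:cov},
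$n\Sigma\succeq\lambda_\kappa kI$. So for $0\preceq B\preceq I$, the matrix
$B'=\lambda_\kappa k(n\Sigma)^{-1/2}B(n\Sigma)^{-1/2}$ satisfies
$0\preceq B'\preceq I$, and
\[
\phi_i^\top B\phi_i=\frac1{\lambda_\kappa k}\Phi(x_i)^\top B'\Phi(x_i).
\]
With $\beta=c_0\gamma/\log^2n$, Lemma~\ref{lem:quad} verifies the assumption of
Lemma~\ref{lem:edge} for
\[
p=4\exp\big(-c(\lambda_\kappa\beta)^6\nu\big)\le n^{-4},
\]
where we used $\nu\ge C_\kappa\gamma^{-6}\log^{13}n$. The same condition gives
$n\ge\max\{n_0,4\}$ and $\gamma n\ge16$. So, with probability at least
$1-3n^{-2}$, the Gram matrix $G_m$ of the $\phi_i$ satisfies
\[
\bX\bX^\top\succeq\lambda_\kappa k\,G_m\succeq c\lambda_\kappa\gamma^2kI .
\]
Including the event that $U$ is not regular, the failure probability is at most
$4n^{-2}\le1/n$. The bound on the number of iterations follows from
\eqref{eq:rate}.
\end{proof}

\section{Proof of Theorem \ref{thm:relu}}

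\begin{proof}
Each $u_j^\top x_i$ is a standard Gaussian. So with probability at least
$1-\delta$, all of them have absolute value at least
$\delta/(km)\ge\delta n^{-2}$. Assume this, together with \eqref{eq:smin}. Let
$w^{(t)}$ be the GaLU iterates \eqref{eq:gd} started at $w^{(0)}=0$. With
$H=\bX\bX^\top$,
\[
w^{(t)}=\bX^\top H^{-1}\Big(I-\big(I-\tfrac{H}{k\norm X^2}\big)^t\Big)y,
\qquad\text{so}\qquad
\norm{w^{(t)}}\le\frac{\sqrt m}{\smin(\bX)}
\le2^{19}\delta^{-1}n^{15/2}\le\Gamma\delta n^{-2}.
\]

We claim that after $t$ iterations the ReLU weights are
$v_j^\pm=\Gamma u_j\pm\frac12w_j^{(t)}$. This holds for $t=0$. If it holds for
$t$, the last display shows that each $x_i^\top v_j^\pm$ is non-zero and has
the sign of $x_i^\top u_j$. Hence $\cN^R(x_i)=\Phi(x_i)^\top w^{(t)}$ for all
$i$, and the gradient of the ReLU loss in $v_j^\pm$ is $\pm$ the gradient of
the GaLU loss in $w_j$. A step of size $\eta/2$ then gives the claim for $t+1$.

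The two networks therefore have the same loss at every iteration. Since
$L_S(0)\le1$, the rate follows from \eqref{eq:smin} and \eqref{eq:rate}.
Finally, $w^{(t)}\to\bX^\top H^{-1}y$, so the ReLU weights converge, and by
continuity the limit has zero loss.
\end{proof}

\end{document}
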